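\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bW}{\bm{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\pdet}{pdet}

\begin{document}

\title{How Much Quantity Is Quality Worth? The Exchange Rate of Error-Informed Selective Online Learning with Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
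\maketitle

\begin{abstract}
In error-informed cooperative learning, agents use their own measurements to decide which of them contribute to a joint Gaussian process (GP) prediction. This paper bounds what such self-selection can gain. We consider all rules under which an agent stays silent when its local statistic lies in an interval, including greedy error-informed GP regression with scalar output, top-$k$ selection and innovation triggers. Suppose that a rule hears on average $k$ of $n$ agents in each of $T$ rounds. We construct one causal schedule that never looks at a label, makes on average $O(k\ln^2(en/k)\ln^4(nT))$ requests per round, and is at least as accurate in mean square in every round and at every query point. If accuracy is required only at a single deadline, $(2+o(1))k\ln(n/k)$ requests per round suffice as $n/k\to\infty$, and the constant $2$ is optimal. Neither bound depends on the kernel, the inputs, the dataset sizes or the noise level.
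\end{abstract}

\section{Introduction}
\IEEEPARstart{N}{etworks} of robots, vehicles and sensors often have to learn an unknown function from measurements that are scattered over many agents and keep arriving. Gaussian process (GP) regression is a standard model for this task in multi-agent systems (MASs). Classical distributed GP methods consult every local model~\cite{tresp,deisenroth}. When only a few agents can be heard, they may be chosen from the input locations alone, as in sensor placement~\cite{krause,chenji}. We call such a choice \emph{blind}, because it ignores the labels.

Yang \emph{et al.}~\cite{yang} proposed the error-informed GP (EIGP), in which each agent computes a score from its own residuals. Its greedy variant, gEIGP, uses only the agent with the highest score, and in their experiments this agent often outperforms aggregates of all models. Their error bound, however, does not compare selection with its alternatives. The choice between quality and quantity thus lacks an exchange rate: how many blindly chosen agents is a self-selected agent worth?

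Under a Gaussian prior, choosing each measurement from those already received brings no benefit~\cite{wasilkowski}. Self-selection is different, because silence is informative. For a finite-dimensional parameter observed in independent noise, this effect has been studied through selective sampling and censoring~\cite{darvasi,msechu,you,berberidis}. In the scalar case, the $k$ most extreme of $n\gg k$ residuals carry the Fisher information of about $2k\ln(n/k)$ samples. Such calculations rely on the noise to smooth the selection, and they can become vacuous when the noise is small. In event-triggered estimation, the posterior is commonly approximated by a Gaussian~\cite{wu}, or the trigger is randomized to keep it Gaussian~\cite{han}. None of these approaches covers EIGP, whose statistics are strongly correlated, reuse the same labels in many rounds, and are compared exactly.

We show that the benefit of selection is nevertheless at most polylogarithmic. To our knowledge, this is the first such comparison that is free of both the dimension and the noise level. The contributions are threefold. Firstly, we prove that selection rules produce few linearly independent near ties, whatever the correlations. Secondly, we use this fact to convert any rule of the class into one blind online schedule that matches it in all rounds at once (Theorem~\ref{thm_online}). Lastly, for a single deadline we determine the worst-case exchange rate, $(2+o(1))\ln(n/k)$, and show that the ranking used by gEIGP attains it (Theorems~\ref{thm_deadline} and~\ref{thm_sharp}).

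Several tools are borrowed. Lemma~\ref{lem_entropy} is an information bound on selection bias in the manner of~\cite{russo}. The link between dilation and loss of variance appears in~\cite{de}. The sampling step follows online row sampling~\cite{cohen} and randomly pivoted Cholesky factorization~\cite{chen}. Lemma~\ref{lem_mixture} combines Royen's Laplace transform device~\cite{royen} with a determinantal identity of the type in~\cite{mutny}.

Section~\ref{sec_problem} sets up the model. Section~\ref{sec_main} constructs the blind schedule and proves the guarantees. Section~\ref{sec_demo} establishes the lower bound and treats a nearly noise-free example, and Section~\ref{sec_conclusion} concludes.

\section{Preliminaries and Problem Statement}
\label{sec_problem}

\subsection{Notation}
The set $\mathcal V=\{1,\dots,n\}$, $n\ge2$, consists of a receiving agent and its neighbors. For a positive semidefinite matrix $\bm A$, the pseudoinverse is $\bm A^+$, and $\pdet\bm A$ is the product of the nonzero eigenvalues. The symbol $\preceq$ denotes the semidefinite order of matrices and of kernels. Projectors are orthogonal, entropies are in nats, and all maps are Borel measurable.

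\subsection{Selective Online Learning with GPs}
\begin{assumption}\label{ass_gp}
The scalar function $f$ is a zero-mean GP with an arbitrary kernel $\kappa$. Each label is a value of $f$ plus independent zero-mean Gaussian noise, whose variance may depend on the agent and may be zero. Inputs, queries and storage decisions are independent of $f$ and of the noise, and are treated as fixed. In round $t=1,\dots,T$, agent $i$ holds a statistic $z_{t,i}$, which is a linear combination of its stored labels with coefficients determined by the inputs and queries seen so far.
\end{assumption}

A \emph{selection rule} chooses $\mathcal S_t\subseteq\mathcal V$ as a function of the past transcript $\Pi_{t-1}$ and of $(z_{t,i})_{i\in\mathcal V}$. The selected agents \emph{report} their statistics, so that
\begin{equation}
\Pi_t=\big(\Pi_{t-1},\mathcal S_t,(z_{t,i})_{i\in\mathcal S_t}\big),
\end{equation}
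where $\Pi_0$ is empty.

\begin{assumption}\label{ass_rule}
Fix $\Pi_{t-1}$, a set $\mathcal S$ and the values $(z_{t,i})_{i\in\mathcal S}$. The set of values $(z_{t,i})_{i\notin\mathcal S}$ for which the rule selects $\mathcal S$ is either empty or a product of intervals, possibly unbounded.
\end{assumption}

\begin{remark}
Let the score of agent $i$ be a quasi-convex function of $z_{t,i}$ that depends on $\Pi_{t-1}$ in any way. Assumption~\ref{ass_rule} then holds both for selecting the $k$ largest scores, with ties broken by index, and for selecting all scores above a threshold. In gEIGP with scalar output, $z_{t,i}$ is the truncated local prediction, which is linear in the labels. The score is $|z_{t,i}|$ times a factor determined by the inputs, and data deletion also depends only on the inputs~\cite{yang}. Hence gEIGP is covered. As in gEIGP, the losing scores serve only for ranking and are not passed to the predictor.
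\end{remark}

Let $k=T^{-1}\E\sum_t|\mathcal S_t|$ be the average number of reports per round. Throughout, we write
\begin{equation}
K=kT,\quad N=2nT,\quad \ell=\ln N,\quad L=\ln(en/k),
\end{equation}
and assume $K\ge1$. Note that $N\ge4$ and $\ell,L\ge1$.

\subsection{Objective}
We credit the rule with the best possible use of its transcript, including the information in silence. Its error kernel is
\begin{equation}
\mathcal C_t(\bx,\bx')=\E\,\Cov\big(f(\bx),f(\bx')\mid\Pi_t\big).
\end{equation}
Every predictor based on $\Pi_t$ has mean squared error at least $\mathcal C_t(\bx,\bx)$ at $\bx$.

A \emph{blind schedule} is a random sequence $\BB_1\subseteq\dots\subseteq\BB_T$, with $\BB_t\subseteq\{1,\dots,t\}\times\mathcal V$, that is independent of $f$ and of the noise. It is \emph{causal} if $\BB_t$ is generated without knowledge of later inputs or queries. The receiver requests the statistics indexed by $\BB_t$ and uses the ordinary GP posterior mean. We denote the resulting posterior kernel by $\kappa_{\BB_t}$. The objective is to achieve $\E\kappa_{\BB_t}\preceq\mathcal C_t$ with few requests.

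Write $z_{t,i}=\ba_{t,i}^\top\bg$ with $\bg\sim\mathcal N(\bm0,\bI_D)$ and $D\le N/2$. Then $f(\bx)=\bu_{\bx}^\top\bg+f_\perp(\bx)$, where $f_\perp$ is independent of $\bg$. Let $\bP_{\BB}$ project onto the orthogonal complement of the vectors indexed by $\BB$. The objective is met as soon as
\begin{equation}\label{eq_goal}
\E\bP_{\BB_t}\preceq\E\Cov(\bg\mid\Pi_t),
\end{equation}
and equality in \eqref{eq_goal} gives equality of the kernels.

\section{From Error-Informed to Blind Cooperation}
\label{sec_main}

\subsection{Quantifying the Information in Silence}
We use a slightly more general notion of transcript. It consists of a finite-valued function $\omega$ of $\bg$, called the \emph{pattern}, and of the values of a list of linear functionals of $\bg$, called the reports. The list is determined by $\omega$. For such a transcript $\Pi$, let $\bP$ project onto the orthogonal complement of the reported vectors, and put
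\begin{equation}
\bmu=\E[\bg\mid\Pi],\quad \bC=\Cov(\bg\mid\Pi),\quad \Delta=\tr(\bP-\bC).
\end{equation}
Thus $\Delta$ is the variance removed by the pattern beyond what the reported values remove.

For each fixed pattern, consider its probability given the values of its reports, and let $p$ be this quantity at the realized transcript. Given $\Pi$, the vector $\bP\bg$ has the law $\mathcal N(\bm0,\bP)$ conditioned on a set of probability $p$, and $p>0$ almost surely. We call $\Pi$ \emph{polyhedral} if this set is a convex polyhedron up to a null set. By Assumption~\ref{ass_rule}, every $\Pi_t$ is polyhedral.

\begin{property}\label{prop_basic}
A polyhedral transcript satisfies the following almost surely.
\begin{enumerate}
\item[(a)] $2\ln(1/p)\ge\|\bP\bmu\|^2-\Delta-\ln\pdet\bC\ge\|\bP\bmu\|^2$.
\item[(b)] $\bC\preceq\bP$, and both matrices have the same range.
\item[(c)] A linear functional with posterior standard deviation $\varsigma>0$ has a posterior density bounded by $1/\varsigma$.
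\end{enumerate}
\end{property}
\begin{IEEEproof}
The posterior of $\bP\bg$ has a density on the range of $\bP$, so the ranges agree. Its relative entropy with respect to $\mathcal N(\bm0,\bP)$ is $\ln(1/p)$. Replacing it by the Gaussian law with the same mean and covariance can only lower this value. This gives the first inequality in (a), and $c-1-\ln c\ge0$ gives the second. A standard Gaussian conditioned on a convex set has covariance at most the identity and has log-concave marginals~\cite{brascamp}. Finally, a log-concave density on $\mathbb R$ with unit variance is bounded by one~\cite[Lemma~5.5]{lovasz}.
\end{IEEEproof}

\begin{lemma}\label{lem_entropy}
If a polyhedral transcript has at most $r$ reports in expectation and its pattern has entropy at most $H$, then
\begin{equation}
\E\Delta\le2\sqrt{rH}+2H.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\bar r=\E\tr(\bI-\bP)\le r$. Then $\E\|\bmu\|^2=D-\E\tr\bC=\bar r+\E\Delta$. Fix $\theta\in(0,1)$ and a pattern $\omega_0$ whose reports have rank $r_0$. Since $\|\bmu\|^2=\|(\bI-\bP)\bg\|^2+\|\bP\bmu\|^2$, Property~\ref{prop_basic}(a) yields
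\begin{align*}
\E\big[1_{\omega=\omega_0}e^{\theta\|\bmu\|^2/2}\big]
&\le\E\big[1_{\omega=\omega_0}\,p^{-1}e^{\theta\|(\bI-\bP)\bg\|^2/2}\big]\\
&\le(1-\theta)^{-r_0/2}.
\end{align*}
The last step conditions on the reports of $\omega_0$. We apply Jensen's inequality given $\omega=\omega_0$ and average over $\omega_0$ to obtain $\theta(\bar r+\E\Delta)\le2H-\bar r\ln(1-\theta)$. As $-\ln(1-\theta)\le\theta+\theta^2/(2-2\theta)$, it follows that
\[
\E\Delta\le2H+2H\,\frac{1-\theta}{\theta}+\frac r2\,\frac{\theta}{1-\theta}.
\]
Taking the infimum over $\theta$ completes the proof.
\end{IEEEproof}

\subsection{Counting Near Ties}
Each finite endpoint of a silence interval gives a \emph{constraint} $\ba_j^\top\bg\le\beta_j$. Here $j=(t,i,\pm)$, $\ba_j=\pm\ba_{t,i}$, and $\beta_j$ is determined by $\Pi_t$. There are at most $N$ constraints. The \emph{slack} of constraint $j$ is $s_j=\beta_j-\ba_j^\top\bg\ge0$. We order reports and constraints by round. Within a round the reports come first, and each group is ordered by index.

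Let $\rho=1/(360\ell)$. A set $\mathbb J$ of constraints is a \emph{chain of near ties} if
\begin{equation}\label{eq_chain}
d_j>0\quad\text{and}\quad s_j\le\rho\,d_j\qquad\text{for all }j\in\mathbb J,
\end{equation}
where $d_j$ is the distance from $\ba_j$ to the span of the earlier reports and the earlier members of $\mathbb J$. Each member is therefore nearly violated, relative to the uncertainty left by its predecessors. Let $J\le D$ be the largest size of a chain.

\begin{lemma}\label{lem_ties}
Under Assumptions~\ref{ass_gp} and~\ref{ass_rule}, $\E J\le740K\ell$.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: Contracting the posterior.}
Regard $\Pi_0,\dots,\Pi_T$ as stages. For the analysis only, we append $2N$ further stages. A subscript $t$ marks the quantities of stage $t$, and $\varsigma_{j,t}^2=\ba_j^\top\bC_t\ba_j$. Put $\delta=1/(60\ell N)$ and $\beta_{j,T}=\beta_j$. At stage $t\ge T$, the posterior polyhedron has walls $\beta_{j,t}$, and we propose the new walls
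\[
\beta_{j,t}-\delta\,(\beta_{j,t}-\ba_j^\top\bmu_t).
\]
If $\bg$ satisfies all of them, we adopt them all and call $t$ a \emph{pass}. Otherwise, the first violated index $j$ and the value $\ba_j^\top\bg$ are reported, and only the walls preceding $j$ are moved. In both cases $\Pi_{t+1}$ is polyhedral.

The proposed polyhedron is the image of the current one under contraction toward $\bmu_t$ by the factor $1-\delta$. A change of variables and Jensen's inequality give
\[
\Prob(\text{pass}\mid\Pi_t)\ge(1-\delta)^{\tr\bP_t}\exp\big((\delta-\delta^2/2)\tr\bC_t\big).
\]
Using $1-y\le-\ln y$ and $-\ln(1-\delta)\le\delta+\delta^2$, we get
\begin{equation}\label{eq_hit}
\Prob(\text{no pass}\mid\Pi_t)\le\delta\Delta_t+\delta^2N.
\end{equation}

Identify the pattern $\omega_t$ with the set of pairs (stage, index) reported up to stage $t$. There are at most $3N^2$ possible pairs, so
\begin{equation}\label{eq_kraft}
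\sum_\omega N^{-4|\omega|}\le(1+N^{-4})^{3N^2}\le2.
\end{equation}
Let $K'=\E|\omega_{T+2N}|\ge1$. By \eqref{eq_kraft} and Gibbs' inequality, each $\omega_t$ has entropy at most $4\ell K'+\ln2\le5\ell K'$. Lemma~\ref{lem_entropy} gives $\E\Delta_t\le15\ell K'$. Summing \eqref{eq_hit} over the appended stages yields $K'-K\le K'/2+2(N\delta)^2$. Hence
\begin{equation}\label{eq_Kprime}
K'\le3K,\qquad \E\Delta_t\le45\ell K.
\end{equation}

A violated functional is not constant under the posterior, so each appended report lowers the rank of $\bP_t$. The set $\mathcal P$ of passes therefore has at least $N$ elements. By Property~\ref{prop_basic}(c), the nonnegative variable $\beta_{j,t}-\ba_j^\top\bg$ has posterior mean at least $\varsigma_{j,t}/2$. A pass thus moves wall $j$ by at least $\delta\varsigma_{j,t}/2$. Its total movement is at most $s_j$. Every member $j$ of a chain consequently satisfies
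\begin{equation}\label{eq_average}
\frac1{|\mathcal P|}\sum_{t\in\mathcal P}\frac{\varsigma_{j,t}}{d_j}\le\frac{2\rho}{N\delta}=\frac13 .
\end{equation}

\emph{Step 2: Computing a determinant in two orders.}
Let $\mathcal E$ be the event that, at every stage $t$,
\[
(\bg-\bmu_t)^\top\bC_t^+(\bg-\bmu_t)\le N^4,\qquad s_j\ge N^{-4}\varsigma_{j,t}
\]
for all constraints $j$ that have appeared by stage $t$. There are at most $3N$ stages. Markov's inequality and Property~\ref{prop_basic}(c) therefore give $\Prob(\mathcal E^c)\le5N^{-2}$.

For a report $r$ with vector $\ba_r$, let $\tau_r$ be the distance from $\ba_r$ to the span of the earlier reports. Reports with $\tau_r=0$ are discarded. Suppose that $r$ is made at stage $t+1$. Let $c_r$ and $\hat\tau_r^2$ be its conditional mean and variance under $\mathcal N(\bmu_t,\bC_t)$, given the earlier reports of that stage. Then $0<\hat\tau_r\le\tau_r$ by Property~\ref{prop_basic}(b), and $|\ba_r^\top\bg-c_r|\le N^2\hat\tau_r$ on $\mathcal E$.

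Fix an outcome in $\mathcal E$, a chain $\mathbb J$ and a stage $t\ge T$, and treat all the above quantities as constants. Let $\tilde\bg$ and $(\eta_j)$ be fresh independent standard Gaussians. Let $\bm M$ be the covariance matrix of the variables
\[
\ba_r^\top\tilde\bg\ \ (r\text{ up to stage }t),\qquad
\ba_j^\top\tilde\bg/d_j+\eta_j\ \ (j\in\mathbb J).
\]

We first factor $\det\bm M$ into conditional variances in chronological order. Each chain member contributes at least $2$, by the definition of $d_j$. Consider a report $r$ of stage $t'+1$. Given all variables up to stage $t'$, the precision of $\tilde\bg$ on the range of $\bP_{t'}$ is
\[
\bP_{t'}+\sum_j\frac{\bP_{t'}\ba_j\ba_j^\top\bP_{t'}}{d_j^2}
\preceq\Big(1+\sum_j\frac{\varsigma_{j,t'}^2}{d_j^2}\Big)\bC_{t'}^+ ,
\]
where the sums run over the chain members up to stage $t'$. The inequality uses Property~\ref{prop_basic}(b) and the Cauchy--Schwarz inequality. Since $d_j\ge s_j\ge N^{-4}\varsigma_{j,t'}$, the factor in parentheses is at most $N^{10}$. Report $r$ thus contributes at least $N^{-10}\hat\tau_r^2$, and
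\begin{equation}\label{eq_detlow}
\det\bm M\ge2^{|\mathbb J|}\prod_rN^{-10}\hat\tau_r^2 .
\end{equation}

Next we put all reports first. With $\bW=\sum_{j\in\mathbb J}\ba_j\ba_j^\top/d_j^2$, this gives $\det\bm M=\det(\bI+\bP_t\bW\bP_t)\prod_r\tau_r^2$. Property~\ref{prop_basic}(b) and Hadamard's inequality imply
\begin{align*}
\pdet\bC_t\,\det(\bI+\bP_t\bW\bP_t)
&\le\det(\bI+\bC_t^{1/2}\bW\bC_t^{1/2})\\
&\le\prod_{j\in\mathbb J}(1+\varsigma_{j,t}^2/d_j^2).
\end{align*}
We compare with \eqref{eq_detlow} and use $\ln(1+y^2)\le y$ for $y\ge0$. The result is $|\mathbb J|\ln2\le Z_t+\sum_{j\in\mathbb J}\varsigma_{j,t}/d_j$, where
\[
Z_t=\sum_r\ln\frac{N^{10}\tau_r^2}{\hat\tau_r^2}-\ln\pdet\bC_t\ge0
\]
does not depend on the chain. Averaging over $t\in\mathcal P$, and using \eqref{eq_average} and $\ln2>2/3$, we obtain
\begin{equation}\label{eq_JZ}
J\le\frac3N\sum_{t=T}^{T+2N-1}Z_t\qquad\text{on }\mathcal E.
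\end{equation}

\emph{Step 3: Bounding $Z_t$.}
Define
\[
Y_t=\frac1{p_t}\prod_r\frac{\tau_r}{N^2\hat\tau_r}\,
1\big\{|\ba_r^\top\bg-c_r|\le N^2\hat\tau_r\big\},
\]
with the product over the reports up to stage $t$. We claim that $\E[1_{\omega_t=\omega}Y_t]\le1$ for every fixed pattern $\omega$. Conditioning on the reports of $\omega$ replaces $1_{\omega_t=\omega}/p_t$ by at most one. For fixed $\omega$, the quantities $c_r$ and $\hat\tau_r$ are functions of the earlier reported values; we set them to $0$ and $1$ where they are undefined. Under the prior, $\ba_r^\top\bg$ given those values has density at most $1/(\sqrt{2\pi}\tau_r)$. Each factor thus has conditional mean at most $2/\sqrt{2\pi}<1$, which proves the claim.

By \eqref{eq_kraft}, $\E[N^{-4|\omega_t|}Y_t]\le2$. Since $\ln y\le y$, it follows that $\E[1_{\mathcal E}\ln Y_t]\le4\ell K'+2$. On $\mathcal E$, Property~\ref{prop_basic}(a) gives
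\[
Z_t\le14\ell|\omega_t|+2\ln Y_t+\Delta_t .
\]
With \eqref{eq_Kprime}, this yields $\E[1_{\mathcal E}Z_t]\le123\ell K$. Finally, \eqref{eq_JZ} and $J\le N/2$ give $\E J\le738\ell K+5/(2N)\le740\ell K$.
\end{IEEEproof}

\subsection{Blind Scheduling by Rehearsal}
The hard walls of the posterior prevent a Cram\'er--Rao bound. We soften them by giving the receiver additional information. Put $\lambda=L/\rho$ and
\[
\phi(v)=(1-e^{-v})^3\ \ (v>0),\qquad \phi(v)=0\ \ (v\le0).
\]
Process the constraints in order. Let $\sigma_j$ be the distance from $\ba_j$ to the span of the earlier reports and the earlier disclosed constraints. If $\sigma_j=0$, skip $j$. Otherwise, set $v_j=\lambda s_j/\sigma_j$ and \emph{disclose} $j$ and $\ba_j^\top\bg$ with probability $1-\phi(v_j)$. Disclosures do not affect the selection rule.

Let $\Pi_t'$ consist of $\Pi_t$ and the disclosures of rounds $1,\dots,t$. Let $\bP_t'$ project onto the orthogonal complement of all vectors reported or disclosed in these rounds. Write $\psi=-\ln\phi$. Set $\xi_j=\psi''(v_j)$ if constraint $j$ exists and is neither skipped nor disclosed, and $\xi_j=0$ otherwise. For a constraint of round $t_j$ with $\sigma_j>0$, define
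\begin{equation}\label{eq_weights}
w_{j,t}=\frac{\lambda^2}{\sigma_j^2}\max_{t_j\le t'\le t}\E[\xi_j\mid\Pi_{t'}'],\qquad t\ge t_j.
\end{equation}
In all other cases $w_{j,t}=0$. The weights are determined by $\Pi_t'$ and are nondecreasing in $t$.

\begin{lemma}\label{lem_soft}
Let $R$ be the expected number of disclosures, and let $\bW_t=\sum_jw_{j,t}\ba_j\ba_j^\top$. Then $R\le743K\ell$ and, for all $t\le T$,
\begin{align}
\Cov(\bg\mid\Pi_t')&\succeq(\bP_t'+\bP_t'\bW_t\bP_t')^+,\label{eq_cr}\\
\E\sum_jw_{j,T}\,\sigma_j^2&\le13\ell\lambda^2(R+1).\label{eq_cost}
\end{align}
\end{lemma}
\begin{IEEEproof}
For $v\ge0$ we have $e^{-v}\le1-\phi(v)\le3e^{-v}$. The disclosed constraints with $s_j\le\rho\sigma_j$ form a chain, because $d_j\ge\sigma_j>0$ for them. All other disclosures have $v_j>L$, so their expected number is at most $3Ne^{-L}\le3K$. Lemma~\ref{lem_ties} now bounds $R$.

Given $\Pi_t'$, the vector $\bg$ lies in an affine space parallel to the range of $\bP_t'$. Skipped and disclosed functionals are constant there. The posterior density on this space is therefore proportional to
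\[
e^{-\Psi(\bg)}=e^{-\|\bg\|^2/2}\prod_j\phi\big(\lambda(\beta_j-\ba_j^\top\bg)/\sigma_j\big),
\]
where the product runs over the remaining constraints of rounds $1,\dots,t$. This density is twice continuously differentiable, and it and its first two derivatives have Gaussian decay. Take gradients within the affine space. Integration by parts gives $\Cov(\nabla\Psi,\bg\mid\Pi_t')=\bP_t'$ and
\[
\Cov(\nabla\Psi\mid\Pi_t')=\E[\nabla^2\Psi\mid\Pi_t']\preceq\bP_t'+\bP_t'\bW_t\bP_t'.
\]
The matrix Cauchy--Schwarz inequality yields \eqref{eq_cr}.

Let $\pi_j$ be the probability that $j$ is disclosed. Choose $\alpha\in(1,3/2]$ with $\alpha/(\alpha-1)=3\ell$. Since $\psi''(v)=3e^{-v}(1-e^{-v})^{-2}$,
\[
\phi(v)\psi''(v)^\alpha\le3^\alpha e^{-v}\le3^\alpha(1-\phi(v)),
\]
and hence $\E\xi_j^\alpha\le3^\alpha\pi_j$. Doob's $L^\alpha$ maximal inequality gives
\[
\E\max_t\E[\xi_j\mid\Pi_t']\le9\ell\,\pi_j^{1/\alpha}\le9e^{1/3}\ell\,(\pi_j+1/N).
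\]
The last step follows by treating $\pi_j\ge1/N$ and $\pi_j<1/N$ separately. Summing over the $N$ indices proves \eqref{eq_cost}.
\end{IEEEproof}

Algorithm~\ref{alg_blind} runs this construction on \emph{synthetic} statistics, drawn from the prior independently of the real labels. The rehearsal determines which real statistics to request.

\begin{algorithm}[t]
\caption{Blind Schedule by Rehearsal}
\label{alg_blind}
\begin{algorithmic}[1]
\STATE $\BB\gets\emptyset$
\FOR{$t=1,\dots,T$}
\STATE Draw the synthetic statistics of round $t$ given the earlier synthetic statistics
\STATE Apply the selection rule and draw the disclosures
\STATE Add every reported or disclosed pair $(t,i)$ to $\BB$
\FOR{each synthetic constraint $j$ of rounds $1,\dots,t$}
\STATE $\theta\gets(w_{j,t}-w_{j,t-1})\|\bP_{\BB}\ba_j\|^2$, using \eqref{eq_weights}
\STATE Add the pair underlying $j$ to $\BB$ with probability $\theta/(1+\theta)$
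\ENDFOR
\STATE $\BB_t\gets\BB$; request the new real statistics in $\BB_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Prediction Guarantee}
\begin{theorem}\label{thm_online}
There is an absolute constant $c$ with the following property. Under Assumptions~\ref{ass_gp} and~\ref{ass_rule}, Algorithm~\ref{alg_blind} produces a causal blind schedule such that
\begin{equation}
\E\kappa_{\BB_t}\preceq\mathcal C_t\qquad\text{for all }t=1,\dots,T,
\end{equation}
and
\begin{equation}
\E|\BB_T|\le c\,kT\ln^2(en/k)\ln^4(2nT).
\end{equation}
\end{theorem}
\begin{IEEEproof}
The schedule uses no real label, and round $t$ uses only the joint law of the statistics up to round $t$. It is thus blind and causal.

For $\bm A\succeq\bm0$ and $w\in(0,\infty]$, define $\mathcal R_{\ba,w}(\bm A)$ by
\[
\bu^\top\mathcal R_{\ba,w}(\bm A)\bu=\inf_{b\in\mathbb R}\Big\{(\bu-b\ba)^\top\bm A(\bu-b\ba)+\frac{b^2}{w}\Big\}.
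\]
This is the covariance of a Gaussian vector with prior covariance $\bm A$ after an observation along $\ba$ with noise variance $1/w$. The formula shows that $\mathcal R_{\ba,w}$ is monotone and concave. For a projector $\bP$, finite $w$ and $\theta=w\|\bP\ba\|^2$,
\[
\mathcal R_{\ba,w}(\bP)=\frac1{1+\theta}\bP+\frac\theta{1+\theta}\mathcal R_{\ba,\infty}(\bP).
\]

Condition on the whole rehearsal. Adding a statistic to $\BB$ applies $\mathcal R_{\ba,\infty}$ to $\bP_{\BB}$. A random step with weight increment $w>0$ applies $\mathcal R_{\ba_j,w}$ in conditional mean. By Jensen's inequality and induction, the mean of $\bP_{\BB_t}$ is at most the result of applying all these maps to $\bI$. Gaussian observations commute and their precisions add, so this result is the right-hand side of \eqref{eq_cr}. The rehearsal has the same law as a real run. Averaging over it gives
\[
\E\bP_{\BB_t}\preceq\E\Cov(\bg\mid\Pi_t')\preceq\E\Cov(\bg\mid\Pi_t),
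\]
where the last step holds because $\Pi_t'$ contains $\Pi_t$. This is \eqref{eq_goal}.

Whenever constraint $j$ is considered, $\BB$ contains all reports and disclosures preceding $j$. Thus $\|\bP_{\BB}\ba_j\|\le\sigma_j$, and the random steps add at most $\E\sum_jw_{j,T}\sigma_j^2$ requests in expectation. By Lemma~\ref{lem_soft},
\[
\E|\BB_T|\le K+R+13\ell\lambda^2(R+1).
\]
Inserting $R\le743K\ell$ and $\lambda=360L\ell$ finishes the proof.
\end{IEEEproof}

\begin{remark}
The schedule may request a statistic of an earlier round, so agents have to retain their past statistics. If the inputs are known in advance, each request can be moved to the round in which its statistic is formed. This keeps the count unchanged and cannot increase the error.
\end{remark}

\begin{remark}
Longer messages do not help the rule. Suppose that selected agents also hand their stored labels to the predictor, without affecting later selections. Enlarge $\bg$ to cover all labels, and add the transferred ones to $\Pi_t'$. Lemma~\ref{lem_ties} and the distances $\sigma_j$ are unchanged, and the other proofs apply as written. Theorem~\ref{thm_online} then holds for the schedule that also reads the datasets transferred in the rehearsal, of which there are $kT$ in expectation.
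\end{remark}

If only the final round matters, the overhead can be determined sharply. This requires an exact representation in place of \eqref{eq_cr}.

\begin{lemma}\label{lem_mixture}
Let a standard Gaussian vector $\bg$ be conditioned on an event of positive probability that confines each of $\ba_1^\top\bg,\dots,\ba_q^\top\bg$ to an interval. Its covariance is a convex combination of the projectors $\bP_S$ onto $\{\ba_j:j\in S\}^\perp$, $S\subseteq\{1,\dots,q\}$.
\end{lemma}
\begin{IEEEproof}
Discard zero vectors. For two independent samples $\bg',\bg''$ from the conditioned law, the covariance is the second moment of $(\bg'-\bg'')/\sqrt2$. Given $\bg'+\bg''$, this difference is a standard Gaussian conditioned on symmetric slabs $|\ba_j^\top\bg|\le b_j$, where $b_j\in(0,\infty]$ almost surely. The convex hull of the $\bP_S$ is compact, so it suffices to treat such slabs.

Let $\Gamma_S$ be the Gram determinant of $(\ba_j)_{j\in S}$, with $\Gamma_\emptyset=1$. For $\bW=\sum_jw_j\ba_j\ba_j^\top$ with $w_j\ge0$, the Cauchy--Binet formula gives the first component of
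\begin{equation}\label{eq_cb}
\det(\bI+\bW)\big(1,(\bI+\bW)^{-1}\big)=\sum_S(1,\bP_S)\,\Gamma_S\prod_{j\in S}w_j .
\end{equation}
For the second component, append a vector $\bu$ with weight $w_0$ and compare the coefficients of $w_0$. Appending $\bu$ multiplies $\Gamma_S$ by $\bu^\top\bP_S\bu$.

Now let $\bg,\bg_1,\bg_2,\bg_3$ be independent unconditioned standard Gaussians, and put $Q_j=\frac12\sum_{l=1}^3(\ba_j^\top\bg_l)^2$. If each $h_j(v)$ is a polynomial in $e^{-v}$, then
\begin{multline}\label{eq_royen}
\E\Big[(1,\bg\bg^\top)\prod_jh_j\big(\tfrac12(\ba_j^\top\bg)^2\big)\Big]\\
=\sum_S(1,\bP_S)\,\Gamma_S\,\E\Big[\prod_{j\in S}\big(-h_j'(Q_j)\big)\prod_{j\notin S}h_j(Q_j)\Big].
\end{multline}
Indeed, both sides are linear in each $h_j$. For $h_j(v)=e^{-w_jv}$, the identity is \eqref{eq_cb} multiplied by $\det(\bI+\bW)^{-3/2}$.

Take for $h_j$ the Bernstein polynomials, in $y=e^{-v}$, of the step function $1\{y\ge e^{-b_j^2/2}\}$. They are nonincreasing in $v$, take values in $[0,1]$, and converge except at the jump. All coefficients in \eqref{eq_royen} are then nonnegative. Dividing the second component by the first gives a point of the convex hull, and dominated convergence completes the proof.
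\end{IEEEproof}

\begin{theorem}\label{thm_deadline}
Under Assumptions~\ref{ass_gp} and~\ref{ass_rule}, there is a random set $\BB\subseteq\{1,\dots,T\}\times\mathcal V$, independent of $f$ and of the noise, such that $\E\kappa_{\BB}=\mathcal C_T$ and
\begin{equation}\label{eq_deadline}
\E|\BB|\le kT\Big(1+2\sqrt{\ln(en/k)}+2\ln(en/k)\Big).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Given $\Pi_T$, apply Lemma~\ref{lem_mixture} in the range of $\bP_T$ to the vectors $\bP_T\ba_{t,i}$ of the silent statistics. It shows that $\bC_T$ lies in the convex hull of the matrices $\bP_{\BB}$, where $\BB$ ranges over sets of linearly independent statistics. The same holds for $\E\bC_T$. This defines a law of $\BB$ with $\E\bP_{\BB}=\E\bC_T$. Taking traces gives
\[
\E|\BB|=D-\E\tr\bC_T\le K+\E\Delta_T.
\]
The pattern consists of $nT$ indicators with average mean $k/n$. By subadditivity and concavity, its entropy is at most $KL$. Lemma~\ref{lem_entropy} now gives \eqref{eq_deadline}.
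\end{IEEEproof}

\begin{remark}
Theorem~\ref{thm_deadline} does not imply Theorem~\ref{thm_online}. Its sets for different deadlines need not be nested, and drawing a new set in every round gives only a bound of order $T^2$.
\end{remark}

\section{Analytical Demonstration}
\label{sec_demo}

\subsection{Toy Example}
Take $T$ query points at which the values of $f$ are independent with variance $\Lambda$. In round $t$, every agent measures $f(\bx_t)$ once with unit noise variance, and $z_{t,i}$ is this label. For an integer $k$, select the $k$ largest $|z_{t,i}|$. This ranks the agents by the magnitude of their local predictions, as gEIGP does. Let $m_0$ be the expected sum of the $k$ largest of $n$ independent $\chi^2_1$ variables.

\begin{theorem}\label{thm_sharp}
In this example, every blind set with $\E\kappa_{\BB}\preceq\mathcal C_T$ satisfies $\E|\BB|\ge T(m_0-o(1))$ as $\Lambda\to0$. Moreover, $m_0\ge(2-o(1))k\ln(n/k)$ as $n/k\to\infty$. Hence the leading term of \eqref{eq_deadline} is optimal.
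\end{theorem}
\begin{IEEEproof}
The rounds are independent, so consider one round and drop its index. Let $F=f(\bx)$ and $U=\sum_{i\in\mathcal S}z_i$. Since $\E[F\mid z_1,\dots,z_n]=\Lambda\sum_iz_i/(1+n\Lambda)$, linear prediction from $U$ removes the variance
\[
\frac{(\E[FU])^2}{\E U^2}=\frac{\Lambda^2}{(1+n\Lambda)^2}\,\frac{(\E[U\sum_iz_i])^2}{\E U^2}.
\]
At $\Lambda=0$, the signs of the $z_i$ are independent of each other and of the magnitudes. Both expectations on the right therefore tend to $m_0$, and the rule removes at least $\Lambda^2(m_0-o(1))$. A blind choice of $b$ labels removes $b\Lambda^2/(1+b\Lambda)\le b\Lambda^2$. This proves the first claim.

For the second claim, form $k$ disjoint groups of $\lfloor n/k\rfloor$ variables. The sum of the group maxima is at most the sum of the $k$ largest variables. The expected maximum of $q$ independent $\chi_1^2$ variables is $(2+o(1))\ln q$.
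\end{IEEEproof}

The logarithm is not caused by the weak signal. Fix $\Lambda$ and $k$, and select the $k$ largest $z_i$. The $k$th largest, corrected for its bias, predicts $F$ with mean squared error asymptotic to $(2\ln n)^{-1}\sum_{j\ge k}j^{-2}$~\cite[Sec.~28.6]{cramer}. A blind set of expected size $b$ has error at least $1/(b+1/\Lambda)$. Since $\sum_{j\ge k}j^{-2}<1/(k-\frac12)$, matching the rule requires $b\ge(2k-1)\ln n$ for all large $n$.

\subsection{A Nearly Noise-Free Network}
Let $\kappa(\bx,\bx')=\bx^\top\bx'$ on $\mathbb R^m$ and $T=1$. Each of $n=m^2$ agents holds one label, which is its statistic. Draw the inputs and the query independently and uniformly from the unit sphere. With high probability, all their pairwise inner products are at most $\vartheta=O(\sqrt{(\ln m)/m})$ in absolute value. As the noise vanishes, any $m$ labels determine $f$. A Cram\'er--Rao bound that credits each agent with a fixed fraction of its Fisher information then tends to zero.

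However, $b$ blind labels remove at most $2b\vartheta$ of the unit prior variance. This is trivial if $b\vartheta>1/2$. Otherwise it holds because their Gram matrix is at least $\bI/2$, by Gershgorin's theorem. Theorem~\ref{thm_deadline} therefore gives
\[
\mathcal C_1(\bx,\bx)\ge1-2\vartheta k(1+2\sqrt L+2L).
\]
For fixed $k$, the right-hand side tends to one as $m\to\infty$. In this network, no rule satisfying Assumption~\ref{ass_rule} explains a nonvanishing fraction of the variance, at any noise level.

\section{Conclusion}
\label{sec_conclusion}
For selection rules with interval silence sets, quality can always be exchanged for a moderate amount of quantity. One blind causal schedule matches the rule in every round at polylogarithmic overhead. For a single deadline, a self-selected report is worth at most $(2+o(1))\ln(n/k)$ blind reports, and the ranking of gEIGP can attain this rate.

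Several limitations remain. The constant in Theorem~\ref{thm_online} is too large to be useful in small networks, and we do not know whether an overhead of $O(\ln(en/k))$ is possible online. The weights \eqref{eq_weights} require expectations under log-concave laws, whose computational cost we have not analyzed. We have not treated vector outputs or inputs that depend on past labels. Finally, Assumption~\ref{ass_rule} excludes rules that favor the smallest absolute residual, as well as the adaptive variant in~\cite{yang}, whose threshold depends on all the scores.

\end{document}
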